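# The Reconstruction Capacity of an Image Sequence: Exact Asymptotic Accuracy of Structure from Motion and Rational Geometric Fitting under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a fixed set of points is tracked through a growing number of frames, every frame brings new data and a new unknown camera. We determine how accurately the scene can then be recovered, with no small-noise approximation. The setting is any identifiable rational imaging model with i.i.d. Gaussian noise of unknown level. We assume a generic scene, and cameras that stay in a compact set and have a non-critical limiting distribution. The optimal asymptotic covariance from $m$ frames, in the local minimax sense, is $\Sigma/m$, where $\Sigma$ is given by a variational formula over the polynomial constraints on noise-free images. One explicit estimator attains it without knowing the noise level or the camera distribution. Under these assumptions, frames alone reconstruct a scene to arbitrary accuracy, up to the usual ambiguities, from four points for calibrated perspective cameras and from six for projective cameras. In both cases the classical KCR bound is the small-noise limit of the optimum but is strictly below it at every positive noise level. For a large noise level $\sigma$, the norm of $\Sigma$ grows like $\sigma^4$ for affine cameras and at least like $\sigma^8$ for projective cameras.

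**Index terms:** Structure from motion, Geometric fitting, Neyman–Scott problem, Semiparametric efficiency, KCR bound, Errors in variables, Polynomial ideals.

## 1. Introduction

Chen and Suter (2005) measured the noise that survives a low-rank projection. Their motivation was a question about reconstruction: can a scene be recovered to arbitrary accuracy by adding frames while the features stay fixed, and what does one more frame contribute? Their analysis is first order in the noise and confined to linear subspaces, and it leaves perspective cameras aside. This paper treats the question for nonlinear models at every noise level.

### 1.1. Problems that grow in one direction

**Structure from motion (SFM).** A frame showing $n$ points is a vector in $\mathbb R^{2n}$. As the camera moves, its noise-free value sweeps out a variety that depends on the scene. The variety is a linear subspace for affine cameras and is curved for perspective cameras.

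**Homography estimation and curve fitting.** Here the fixed unknown is a homography or a curve. Each new correspondence or edge point brings its own unknown true position, which plays the role of the camera.

In all these cases the number of nuisance parameters grows with the data, so the usual optimality of maximum likelihood need not hold (Neyman and Scott 1948).

### 1.2. The accuracy limit

**Small noise.** The standard benchmark is the KCR bound (Kanatani 1996; Chernov and Lesort 2004), which maximum likelihood attains to first order as the noise vanishes. Okatani and Deguchi (2009) used projected scores to improve on maximum likelihood when the noise is not small.

**Linear relations.** For subspace fitting, consistency at a fixed noise level is classical (Gleser 1981). So is efficient estimation of a linear relation (Bickel and Ritov 1987; Amari and Kawanabe 1997). Okatani and Deguchi (2003) brought this theory to affine SFM. It relies on a sufficient statistic for the nuisance parameter, which a curved variety does not generally provide.

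**Nonlinear relations.** Debiased moment matrices give consistent fits of quadrics (Kukush et al. 2004) and, with known noise covariance, root-$m$ consistent equations for general algebraic sets (González-Sanz et al. 2025). These results do not identify the optimal covariance. The estimators of Tsiatis and Ma (2004) require the solution of an integral equation, and they are efficient when a working model for the nuisance distribution is correct.

Three questions remain. *What is the true accuracy limit for a curved model? Is it finite at every noise level? Can one estimator reach it with no model for the camera motion?* We answer them for identifiable rational models under Gaussian noise, at generic scenes and non-critical bounded motions. To our knowledge, the attainable limit was not previously known even for perspective SFM.

### 1.3. Paper outline

Section 2 states the results and section 3 constructs the estimator. Section 4 revisits earlier conclusions. Appendix A.1 collects preliminary facts, appendix A.2 proves an approximation theorem, and appendices A.3–A.5 prove the three results.

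## 2. Major results

**The model.** Let $\mu(\theta,c)\in\mathbb R^N$ be a rational function of a *scene* $\theta\in\mathbb R^k$, $k\ge1$, and a *camera* $c\in\mathbb R^l$. The admissible pairs form a nonempty open set $\Omega$ on which no denominator vanishes. Write $\Theta$ for the set of admissible scenes and $\Omega_\theta$ for the cameras admissible with $\theta$. We observe

$$y_i=\mu(\theta,c_i)+\sigma\xi_i,\qquad i=1,\dots,m, \tag{1}$$

where the $\xi_i$ are independent standard Gaussian vectors. The scene, the cameras and $\sigma>0$ are all unknown. Put $t=\sigma^2$ and $\eta=(\theta,t)$.

Let $\mathcal I(\theta)$ be the ideal of real polynomials vanishing on $\mu(\theta,\Omega_\theta)$, and let $\mathcal I_d(\theta)$ consist of its members of degree at most $d$. We call these polynomials *constraints*. Fix $D$ such that $\mathcal I_D(\theta)$ generates $\mathcal I(\theta)$ for every $\theta$; Lemma 1 shows that such a $D$ exists. Let $U\subset\Theta$ be the set where the dimensions of $\mathcal I_1,\dots,\mathcal I_D$ are all smallest. Let $\Pi(\theta)$ be the orthogonal projector onto $\mathcal I_D(\theta)$ in the space of coefficient vectors.

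We use three conditions, all of which concern noise-free images only.

- The model is **identifiable** if distinct scenes have distinct ideals.
- A scene $\theta\in U$ is **regular** if the differential of $\Pi$ at $\theta$ is injective. In an identifiable model, every scene outside a proper algebraic subset is regular (Lemma 1).
- A probability distribution $G$ with compact support in $\Omega_\theta$ is **non-critical** if every polynomial of degree at most $2D$ that vanishes on $\mu(\theta,\operatorname{supp}G)$ is a constraint. It suffices that $\operatorname{supp}G$ lie in no algebraic hypersurface of $\mathbb R^l$. No density is required, so the camera may follow a curve.

**The capacity.** For a polynomial $f$, with its derivatives evaluated at $\mu(\theta,c)$, set

$$\|f\|^2=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\int(\partial^\alpha f)^2\,dG,
\qquad
L(f)=\int\begin{pmatrix}(\partial_\theta\mu)^T\nabla f\\ \tfrac12\Delta f\end{pmatrix}dG. \tag{2}$$

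The *reconstruction capacity* is the symmetric matrix $J=J(\eta,G)$ defined by

$$v^TJv=\sup_{f\in\mathcal I(\theta)}\bigl\{2v^TL(f)-\|f\|^2\bigr\},\qquad v\in\mathbb R^{k+1}. \tag{3}$$

Restricting (3) to $\mathcal I_d(\theta)$ gives a finite least-squares problem, and the resulting matrices increase to $J$.

**Result 1 (Reconstruction capacity).** *Let the model be identifiable, $\theta$ regular, $\sigma>0$ and $G$ non-critical. Let $\mathcal C\subset\Omega_\theta$ be a compact neighbourhood of $\operatorname{supp}G$.*

*(a) The matrix $J$ is finite and positive definite. Write $\Sigma$ for the upper-left $k\times k$ block of $J^{-1}$.*

*(b) The estimator $\hat\eta_m=(\hat\theta_m,\hat t_m)$ of section 3 depends only on the data and the model. Suppose that at sample size $m$ the parameter is $\eta_m\to\eta$, the cameras lie in $\mathcal C$, and their empirical distribution $G_m$ converges weakly to $G$. Then*

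$$\sqrt m\,(\hat\eta_m-\eta_m)\ \Longrightarrow\ \mathcal N(0,J^{-1}). \tag{4}$$

*(c) Let $\mathcal M_m(\varepsilon)$ consist of all $\eta'=(\theta',t')$ within $\varepsilon$ of $\eta$, together with all lists of $m$ cameras in $\mathcal C$ whose empirical distribution is within Prokhorov distance $\varepsilon$ of $G$. Let the loss $\ell\ge0$ be bounded, continuous and even, with convex sublevel sets. Every sequence of estimators $T_m$ satisfies*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{m\to\infty}\ \sup_{\mathcal M_m(\varepsilon)}
E\,\ell\bigl(\sqrt m\,(T_m-\theta')\bigr)\ \ge\ \int\ell\,d\mathcal N(0,\Sigma). \tag{5}$$

*For $T_m=\hat\theta_m$ equality holds, also with $\limsup$ in place of $\liminf$.*

Thus $J$ is exactly the information that one more frame adds to a long sequence. The cameras in (b) are deterministic and may be ordered in any way.

The idea of the proof is as follows. Each constraint yields a polynomial in the noisy data whose mean is zero for every camera. Formula (3) is the information carried by all these equations together. The difficulty is to exclude a better, non-polynomial equation. Gaussian smoothing turns any such equation into an entire function vanishing on the complex variety of images. Theorem 1 in appendix A.2 approximates that function by constraints in exactly the norm (2), whatever the singularities of the variety.

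To compare with first-order theory, let $P_c$ project onto the span of the gradients of the constraints at $\mu(\theta,c)$. At a smooth point this span is the normal space. Put

$$\Gamma=\int(\partial_\theta\mu)^TP_c\,\partial_\theta\mu\,dG.$$

The KCR bound is $\sigma^2\Gamma^{-1}/m$. Also let $d_*$ be the least $d$ for which the vanishing of $(h,\tau)^TL$ on $\mathcal I_d(\theta)$, with $h\in\mathbb R^k$ and $\tau\in\mathbb R$, forces $h=0$. Neither $\Gamma$ nor $d_*$ depends on $\sigma$.

**Result 2 (Dependence on the noise level).** *Make the assumptions of Result 1, and keep $\theta$ and $G$ fixed.*

*(a) We have $\Sigma\succeq\sigma^2\Gamma^{-1}$, and $\Sigma/\sigma^2\to\Gamma^{-1}$ as $\sigma\to0$. If $\mathcal I_1(\theta)=\{0\}$, then $\Sigma-\sigma^2\Gamma^{-1}$ is positive definite for every $\sigma>0$.*

*(b) We have $d_*\le2D$, and for $\sigma\ge1$ the ratio $\|\Sigma\|/\sigma^{2d_*}$ lies between two positive constants.*

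**Result 3 (Structure from motion).** *Consider $n$ points, no four coplanar, seen in every frame. The following models are identifiable:*

- *affine cameras with $n\ge5$, the scene being taken up to affine maps;*
- *calibrated perspective cameras with $n\ge4$, up to similarities and reflections;*
- *projective cameras with $n\ge6$, up to projective maps.*

*Hence, for generic scenes and motions as in Result 1, the error is $O_P(m^{-1/2})$ at every noise level. For the last two models $\Sigma\succ\sigma^2\Gamma^{-1}$. For affine cameras $d_*=2$, and for projective cameras $d_*\ge4$.*

## 3. An estimator that attains the capacity

Let $H_s=e^{-s\Delta/2}$, which acts on polynomials by a finite sum. It removes the bias caused by noise of variance $s$, since $E(H_tf)(z+\sigma\xi)=f(z)$. A bar denotes the average over $y_1,\dots,y_m$. Define the debiased moment matrices

$$\hat M_d(s)=\Bigl(\overline{H_s z^{\alpha+\beta}}\Bigr)_{|\alpha|,|\beta|\le d}.$$

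Let $D_0\le D$ be the least degree of a nonzero constraint. It is constant on $U$.

**Step 1: the noise level.** Let $\tilde t$ be the least $s\ge0$ at which $\hat M_{D_0}(s)$ is not positive definite. It exists because the diagonal entry $\overline{z_1^2}-s$ eventually becomes negative.

**Step 2: an initial scene.** Put $\rho(\theta)=|\theta|+1/\operatorname{dist}(\theta,\mathbb R^k\setminus U)$. Let $\tilde\theta$ be a measurably chosen minimizer over $U$ of

$$\|\hat M_D(\tilde t)\,\Pi(\theta)\|_F+\rho(\theta)/\sqrt m. \tag{6}$$

**Step 3: one linear correction.** Let $d=\lceil\sqrt{\log m}\,\rceil$. List the constraints $z^\alpha\cdot\Pi(\theta)z^\beta$, with $|\alpha|\le d$ and $|\beta|\le D$, in a vector $\mathbf f_\theta$. Put $g(y;\eta)=(H_t\mathbf f_\theta)(y)$. At $\tilde\eta=(\tilde\theta,\tilde t)$ compute

$$\hat W=\overline{gg^T},\qquad \hat B=-\overline{\partial_\eta g},\qquad \hat K=(\hat W+I/d)^{-1}\hat B,$$

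and set

$$\hat\eta_m=\tilde\eta+(\hat K^T\hat B)^{-1}\hat K^T\bar g. \tag{7}$$

If the last inverse does not exist, keep $\tilde\eta$. The proof also shows that $\hat K^T\hat B\to J$ in probability, so the estimator supplies its own confidence ellipsoids.

Step 1 follows an idea of Lindsay (1989) and Kukush et al. (2004). Step 2 uses the kernel of a debiased moment matrix, as in González-Sanz et al. (2025). Step 3 is a one-step method of moments. It is classical that a growing family of moment conditions reaches the efficiency bound when it spans the relevant space (Chamberlain 1987; see Bonhomme 2012 for incidental parameters). Here that spanning property is proved for every rational model.

## 4. Some earlier results revisited

**The error floor.** Chen and Suter found that a rank-$r$ matrix with $q$ columns and ever more rows retains an error of about $\sigma\sqrt{r/q}$ per entry. They inferred that affine factorization cannot reach arbitrary accuracy from frames alone, and contrasted this with a claim of Thomas and Oliensis (1999) for perspective cameras. The floor, however, comes from the cameras, each of which is estimated from a single frame. It does not limit the shape. Under our assumptions, Result 3 confirms arbitrary accuracy in both settings, and (3) gives the best constant.

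**The KCR bound.** For a variety contained in no hyperplane, Result 2 shows that the shortfall from the KCR bound is not a defect of existing algorithms. In the local minimax sense no estimator can remove it, for any component of the scene.

**Affine and projective cameras.** First-order analysis assigns both models an error variance proportional to $\sigma^2/m$. At large noise the asymptotic variances separate: they are of order $\sigma^4/m$ and at least $\sigma^8/m$ respectively. Exponents governed by a moment degree are familiar from parametric Gaussian latent-variable models (Balanov et al. 2026). Here the latent distribution is unrestricted, and the relevant degree is that of the constraints.

## 5. Conclusion

For an identifiable rational model with Gaussian noise, a regular scene and a non-critical bounded motion, the polynomial constraints carry all the asymptotic information about the scene. This gives an exact and attainable accuracy limit at every noise level.

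The statements are asymptotic in the number of frames, with the number of points fixed. Step 2 is a global minimization in $k$ variables, and the number of constraints in Step 3 grows quickly with $N$. We make no claim about performance on short sequences.

## Appendix A.1: Preliminary knowledge

### A.1.1 Regular scenes

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line.

**Lemma 1.** *A degree $D$ as in section 2 exists. In an identifiable model, $U$ is open, $\Pi$ is smooth and injective on $U$, and the non-regular scenes lie in a proper algebraic subset of $\mathbb R^k$.*

*Proof.* Write $\mu_i=p_i/q$. The ideal $\mathcal I(\theta)$ is obtained by eliminating $c$ and $s$ from the polynomials $qz_i-p_i$ and $1-sq$. Degrees in a reduced Gröbner basis are bounded in terms of the input degrees and the number of variables (Dubé 1990). This gives $D$.

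The space $\mathcal I_d(\theta)$ is the kernel of $f\mapsto q^df(\mu(\theta,\cdot))$, whose matrix is polynomial in $\theta$. Hence $U$ is the complement in $\Theta$ of a proper algebraic set, and $\Pi$ is rational and smooth on $U$. It is injective because $\mathcal I_D$ generates $\mathcal I$. By the constant rank theorem its differential is injective somewhere. By rationality, it is injective off a proper algebraic set. □

Let $V_\theta\subset\mathbb C^N$ be the Zariski closure of $\mu(\theta,\Omega_\theta)$.

**Lemma 2.** *If an entire function $F$ satisfies $F(\mu(\theta,c))=0$ for all $c$ in a nonempty real open set, then $F$ vanishes on $V_\theta$.*

*Proof.* By the identity theorem, $F(\mu(\theta,\cdot))$ vanishes on the connected set $\{c\in\mathbb C^l:q(\theta,c)\ne0\}$. The image of this set is constructible, so its ordinary closure equals its Zariski closure, which contains $V_\theta$. □

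### A.1.2 Gaussian smoothing

Let $\psi$ be square integrable for $\mathcal N(a,tI)$. Then $F(z)=E\psi(z+\sigma\xi)$ extends to an entire function. The Hermite expansion gives the identity of Bargmann (1961):

$$E\psi(a+\sigma\xi)^2=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\bigl(\partial^\alpha F(a)\bigr)^2
=\frac1{(\pi t)^N}\int_{\mathbb C^N}|F|^2e^{-|z-a|^2/t}\,dz. \tag{8}$$

Now let $c\sim G$ and $y=\mu(\theta,c)+\sigma\xi$. Integrating (8) over $G$ shows that

$$E\psi(y)^2=\|F\|^2=\int_{\mathbb C^N}|F|^2w_G,\qquad
w_G(z)=\frac1{(\pi t)^N}\int e^{-|z-\mu(\theta,c)|^2/t}\,dG. \tag{9}$$

Since $G$ has compact support, $\log w_G+|z|^2/t$ is Lipschitz. If $\psi=H_tf$, then $F=f$.

### A.1.3 Results quoted from geometry and analysis

Write $\mathcal O$ for the sheaf of holomorphic functions on $\mathbb C^N$.

**(F1)** (Gotzmann 1978; Eisenbud and Goto 1984.) Fix a Hilbert polynomial and a sufficiently large $e$. The degree-$e$ parts of the saturated homogeneous ideals of $\mathbb C[z_0,\dots,z_N]$ with this Hilbert polynomial form a compact subset of a Grassmannian, the Hilbert scheme. The truncation of each such ideal to degrees $\ge e$ has a linear minimal free resolution of length at most $N$. Its ranks depend only on $e$ and the Hilbert polynomial.

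**(F2)** (Serre 1956.) Exact sequences of finitely generated polynomial modules remain exact over $\mathcal O$. The polynomials vanishing on an algebraic set generate the sheaf of holomorphic functions vanishing on it.

**(F3)** (Douady 1966, §7.) Let $\mathcal O^{b_s}\to\dots\to\mathcal O^{b_0}$ be a finite free resolution of a coherent sheaf near $0$. There are arbitrarily small compact polycylinder neighbourhoods $Q$ of $0$ with the following property. Over the Banach algebra $\mathcal B(Q)$ of functions continuous on $Q$ and holomorphic inside, the complex is exact in positive degrees and its last map has closed range.

**(F4)** (Hörmander 1990, §4.4; Demailly 2012, VIII.6.) Suppose a Hermitian holomorphic bundle on $\mathbb C^N$ has Nakano curvature bounded below by a positive multiple of the Euclidean form. Then every $\bar\partial$-closed $L^2$ form of type $(0,s)$, $s\ge1$, is $\bar\partial$ of an $L^2$ form. For the flat metric on a bounded convex open set the same holds, with a norm bound depending only on the diameter and $N$.

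## A.2 Approximation by constraints

**Theorem 1.** *Let $V\subset\mathbb C^N$ be a nonempty proper algebraic set, and let $w=e^{-|z|^2+\lambda(z)}$ with $\lambda$ real and Lipschitz. Every entire $F\in L^2(w)$ that vanishes on $V$ is a limit in $L^2(w)$ of polynomials vanishing on $V$.*

For a hypersurface and $\lambda=0$, this is due to Newman and Shapiro (1968). The classical division theorem (Hörmander 1990, §7.6) loses a polynomial factor in the weight, which we cannot afford. Related division and uniqueness theorems underlie the recent proofs of the Arveson–Douglas conjecture (Bruce and Dor-On 2026; Ding et al. 2026a, 2026b), and Ding et al. also use privileged polycylinders as in (F3). We claim no priority for division arguments of this kind. We give a full proof for the weights and the non-homogeneous ideals that we need. Its cochain argument follows Hörmander's.

### A.2.1 A compact family of resolutions

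Let $\mathcal P_j$ be the complex polynomials of degree at most $j$, with the coefficient norm. Homogenize the ideal of $V$ and apply (F1). After setting $z_0=1$, the Hilbert scheme is a compact family $\mathcal H$ of subspaces of $\mathcal P_e$. It is invariant under invertible affine substitutions.

For $E\in\mathcal H$ put $E_0=E$. For $j\ge1$ define

$$E_j\subset\mathcal P_1\otimes E_{j-1}\subset\mathcal P_1^{\otimes j}\otimes\mathcal P_e$$

as the kernel of multiplication of the first two tensor factors. Let $A_j(z)$ evaluate the first factor at $z$. The linear resolution in (F1), together with (F2), gives an exact sequence

$$0\to\mathcal O\otimes E_N\xrightarrow{A_N}\cdots\xrightarrow{A_1}\mathcal O\otimes E_0\xrightarrow{A_0}\mathcal O. \tag{10}$$

The spaces $E_j$ are kernels of constant dimension, so they vary continuously with $E$. Write $\mathcal S_j$ for the image sheaf of $A_j$, and set $E_{N+1}=0$.

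**Lemma 3.** *For each $r>0$ there are $r'\in(0,r)$ and $C$, independent of $E\in\mathcal H$ and $j$, with the following property. Every bounded section $f$ of $\mathcal S_j$ on the ball $B(0,r)$ equals $A_jg$ on $B(0,r')$, for some holomorphic $E_j$-valued $g$ with $\sup|g|\le C\sup|f|$.*

*Proof.* By compactness it suffices to treat all $E'$ near a fixed $E$. Choose $Q\subset B(0,r)$ for $E$ by (F3), and work over $\mathcal B(Q)$. By the open mapping theorem, there is $C_0$ such that each element in the range of any $A_j$ has a preimage of at most $C_0$ times its norm.

Identify $E'_j$ with $E_j$ by linear maps close to the identity. The differentials $A'_j$ of $E'$ are then within $\varepsilon$ of $A_j$, where $\varepsilon$ is as small as we wish.

By Cartan's theorem B, $f$ has some $A'_j$-preimage on $B(0,r)$, hence one over $\mathcal B(Q)$. Let $g$ be any preimage over $\mathcal B(Q)$. Then $\|A_jg\|\le\|f\|+\varepsilon\|g\|$. Exactness for $E$ gives

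$$g=g_1+A_{j+1}x,\qquad \|g_1\|\le C_0\|A_jg\|,\qquad \|x\|\le C\|g\|.$$

Now $g-A'_{j+1}x$ is another $A'_j$-preimage of $f$. Its norm is at most $C_0\|f\|+(C_0+C)\varepsilon\|g\|$. Take $(C_0+C)\varepsilon\le\frac12$. The infimum of the norms of all preimages is then at most $2C_0\|f\|$. □

### A.2.2 Metrics that move with the point

From now on, $E_0$ consists of the polynomials in $\mathcal P_e$ vanishing on $V$. By (F2), $F$ is a section of $\mathcal S_0$.

Fix a large $R$. For a tensor $x$, let $\tau_ax$ be the result of substituting $z=a+Ru$ in each factor, and put $|x|_a=|\tau_ax|$. We have $\partial\tau_a/\partial a_i=R^{-1}\mathcal D_i\tau_a$, where the fixed operator $\mathcal D_i$ applies $\partial/\partial u_i$ by the product rule. Consequently

$$|x|_a\le e^{C|a-b|/R}|x|_b. \tag{11}$$

The map $a\mapsto\tau_a$ embeds the trivial bundle $E_j$ holomorphically in a flat bundle, with second fundamental form $O(R^{-1})$. The curvature of the metric $|\cdot|_z$ is therefore $O(R^{-2})$, uniformly in $z$.

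Replace $\lambda$ by its mollification at scale $R$. This gives an equivalent norm, keeps $\lambda$ Lipschitz, and makes its Hessian $O(R^{-1})$. For large $R$, the metric $|\cdot|_z^2w(z)$ on each $E_j$ thus satisfies the hypothesis of (F4). All norms in the rest of A.2 are $L^2$ norms for these metrics. The maps $A_j$ are bounded, because

$$\tau_aA_j(a+Ru)=A_j(u)\tau_a. \tag{12}$$

On a ball of fixed radius about $a$, the metric is comparable, uniformly in $a$, to

$$|\cdot|_a^2\,w(a)\,\bigl|e^{-\bar a\cdot(z-a)}\bigr|^2.$$

This is a constant metric up to a nonvanishing holomorphic factor. Hence mean-value estimates and the local part of (F4) hold uniformly in $a$. Moreover $\tau_aE_0\in\mathcal H$. So Lemma 3 and (12) give, for each $r$, constants $r'$ and $C$ independent of $a$ such that every section $f$ of $\mathcal S_j$ on $B(a,r)$ has a lift:

$$f=A_jg\ \text{ on }B(a,r'),\qquad \|g\|_{B(a,r')}\le C\|f\|_{B(a,r)}. \tag{13}$$

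### A.2.3 From local to global division

Cover $\mathbb C^N$ by the balls of radius $r$ centred on the lattice $\frac r{4N}\mathbb Z^{2N}$. Call a Čech cochain *summable* if the squared norms of its components have a finite sum. The cover has bounded overlap, so the coboundary $\delta$ preserves summability.

*Claim 1. For $q\ge1$, a summable $q$-cocycle $\gamma$ of $\bar\partial$-closed $E_j$-valued $(0,s)$-forms is the coboundary of a summable cochain of such forms.*

Take a subordinate partition of unity $\chi_i$ with uniformly bounded gradients, and put $\beta_{i_1\dots i_q}=\sum_i\chi_i\gamma_{ii_1\dots i_q}$. Then $\delta\beta=\gamma$, both $\beta$ and $\bar\partial\beta$ are summable, and $\bar\partial\beta$ is a cocycle.

If $q=1$, then $\bar\partial\beta$ is a global form. Solve $\bar\partial u=\bar\partial\beta$ by (F4) and use $\beta-u$. If $q>1$, induction on $q$, for all $s$ at once, gives $\bar\partial\beta=\delta\beta'$ with $\beta'$ summable and $\bar\partial$-closed. Solve $\bar\partial u=\beta'$ on each intersection of balls, with uniform bounds, and use $\beta-\delta u$. This proves the claim.

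*Claim 2. For $q\ge0$, a summable $q$-cocycle $\gamma$ of $\mathcal S_j$ is, on a finer cover, the image under $A_j$ of a summable cocycle of $\mathcal O\otimes E_j$.*

Assign to each ball of a much finer cover a coarse ball whose centre is within $r/2$ of its own. If $a$ lies in an intersection of fine balls, then $B(a,r/4)$ lies in the corresponding coarse intersection. Hence (13) lifts the refined $\gamma$ to a summable cochain $g$.

We now use descending induction on $j$. If $j=N$, then $g$ is a cocycle because $A_N$ is injective. Otherwise $\delta g$ is a summable $(q+1)$-cocycle of $\ker A_j=\mathcal S_{j+1}$. After a further refinement it lifts to a summable cocycle, which is a coboundary by Claim 1. Applying $A_{j+1}$ gives $\delta g=\delta b$ for a summable cochain $b$ of $\mathcal S_{j+1}$. Then $g-b$ is the required cocycle.

Apply Claim 2 to $F$, with $q=j=0$. We obtain an entire map $f:\mathbb C^N\to E_0$ such that

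$$F(z)=A_0(z)f(z),\qquad \int|f(z)|_z^2\,w(z)\,dz<\infty. \tag{14}$$

### A.2.4 Proof of Theorem 1

For $1<s\le2$, (11) and the Lipschitz property of $\lambda$ give

$$|x|_{sz}^2\,w(sz)\le e^{(s-1)(C|z|-2|z|^2)}\,|x|_z^2\,w(z)\le C'|x|_z^2\,w(z).$$

By a change of variables, the maps $f_s(z)=f(z/s)$ have uniformly small tails in the norm (14). They converge to $f$ locally uniformly as $s\downarrow1$, and therefore in norm.

The mean-value inequality gives $|f(z)|\le Ce^{|z|^2/2+C|z|}$. So $f_s\in L^2(e^{-b|z|^2})$ whenever $s^{-2}<b<1$. Monomials are orthogonal in that space, so the Taylor series of $f_s$ converges there. Its norm dominates the norm (14). Thus $f$ is a limit of $E_0$-valued polynomials. Their images under $A_0$ are polynomials that vanish on $V$ and converge to $F$. □

**Corollary 1.** *Let $G$ have compact support in $\Omega_\theta$. If $F$ is entire, real on $\mathbb R^N$, zero on $V_\theta$ and has $\|F\|<\infty$, then $F$ lies in the closure of $\mathcal I(\theta)$ for the norm (2).*

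*Proof.* Rescale to $t=1$ and apply Theorem 1 to the weight in (9). If $V_\theta=\mathbb C^N$, apply A.2.4 directly to $F$. Replacing the coefficients of the approximants by their real parts keeps them in the ideal and does not increase the error. □

## A.3 Reconstruction capacity: proof of Result 1

### A.3.1 Positivity

By the Cauchy–Schwarz inequality, $L$ is bounded for the norm (2). So (3) is the squared norm of the functional $v^TL$ on $\mathcal I(\theta)$, which is a finite quadratic form in $v$.

Non-criticality has the following consequence:

$$\int\bigl(f^2+|\nabla f|^2\bigr)\,dG>0\qquad\text{for all } f\ne0 \text{ with } \deg f\le D_0. \tag{15}$$

Indeed, if the integral vanishes, the first derivatives of $f$ are constraints of degree below $D_0$. They are therefore zero, so $f$ is constant and hence zero.

Suppose that $v=(h,\tau)$ and that $v^TL$ vanishes on $\mathcal I_{2D}(\theta)$. Take a nonzero $p_0\in\mathcal I_{D_0}(\theta)$. Then $v^TL(p_0^2)=\tau\int|\nabla p_0|^2dG$, so $\tau=0$ by (15).

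Let $\dot\Pi$ be the derivative of $\Pi$ in the direction $h$. For $p\in\mathcal I_D(\theta)$ put $\dot p=\dot\Pi p$. Differentiating the identity $(\Pi(\theta+sh)p)(\mu(\theta+sh,c))=0$ gives

$$\nabla p\cdot\partial_h\mu=-\dot p(\mu). \tag{16}$$

Hence $0=v^TL(p\dot p)=-\int\dot p^2\,dG$, and $\dot p\in\mathcal I_D(\theta)$. But the derivative of an orthogonal projector maps its range into the orthogonal complement, so $\dot p=0$. Thus $\dot\Pi\Pi=0$, and $\dot\Pi=\dot\Pi\Pi+(\dot\Pi\Pi)^T=0$. Regularity gives $h=0$. This proves (a), and also that $d_*\le2D$.

### A.3.2 Continuity of the capacity

Let $\eta_m\to\eta$, let $G_m\to G$ weakly on $\mathcal C$, and let $d=d_m\to\infty$. At $(\eta_m,G_m)$, let $W_m$ be the Gram matrix, for the norm (2), of the entries of $\mathbf f_{\theta_m}$. Let $B_m$ have the corresponding vectors $L(f)^T$ as its rows. Put $K_m=(W_m+I/d)^{-1}B_m$.

**Lemma 4.** *The matrices $J(\eta_m,G_m)$, $K_m^TB_m$ and $K_m^TW_mK_m$ all converge to $J$.*

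*Proof.* Fix $v$. We have

$$v^TK_m^TB_mv=\max_x\bigl\{2x^TB_mv-x^TW_mx-|x|^2/d\bigr\}\le v^TJ(\eta_m,G_m)v. \tag{17}$$

Every $f\in\mathcal I(\theta)$ equals $x^T\mathbf f_\theta$ for a fixed, finitely supported $x$. Using this $x$ in (17), and then taking the supremum over $f$, shows that the lower limit of the left side is at least $v^TJv$.

For the opposite bound, take any $f_m\in\mathcal I(\theta_m)$ of norm one at $(\eta_m,G_m)$. The weights in (9) converge pointwise and are uniformly bounded below on compact sets. By Montel's theorem, every subsequence of $f_m$ has a further subsequence converging locally uniformly to an entire function $F$.

Fatou's lemma gives $\|F\|\le1$, and Lemma 2 shows that $F$ vanishes on $V_\theta$. The values $L(f_m)$, computed at $(\eta_m,G_m)$, converge to $L(F)$, since they involve only two derivatives on a compact set. By Corollary 1, $(v^TL(F))^2\le v^TJv$. Hence the upper limit of the right side of (17) is at most $v^TJv$. This proves the first two limits.

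The maximizer in (17) is $x=K_mv$. Deleting the penalty raises its value by $|x|^2/d$, and the result is still at most the right side of (17). So $|x|^2/d\to0$. The third limit follows from $x^TW_mx=v^TK_m^TB_mv-|x|^2/d$. □

### A.3.3 The initial estimates

Assume the setting of (b). The expectation $M_d(s)$ of $\hat M_d(s)$ represents the quadratic form

$$f\mapsto\int\bigl(e^{(t_m-s)\Delta/2}f^2\bigr)(\mu(\theta_m,c))\,dG_m.$$

For fixed $d$, Chebyshev's inequality gives $\hat M_d(s)-M_d(s)=O_P(m^{-1/2})$, uniformly for bounded $s$.

For $0\le s\le t_m$, apply (8) with variance $t_m-s$ and keep the terms with $|\alpha|\le1$. Together with (15) and $G_m\to G$, this gives $M_{D_0}(s)\succeq\kappa(t_m-s)I$ for large $m$. For $s>t_m$, the form at $p_m=\Pi_{D_0}(\theta_m)p_0$, where $\Pi_{D_0}$ projects onto $\mathcal I_{D_0}$, equals

$$-(s-t_m)\int|\nabla p_m|^2dG_m+O\bigl((s-t_m)^2\bigr).$$

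The integral has a positive limit. These two bounds show that $\tilde t-t_m=O_P(m^{-1/2})$.

It follows that $\hat M_D(\tilde t)=M_D(t_m)+O_P(m^{-1/2})$. The matrix $M_D(t_m)$ annihilates $\mathcal I_D(\theta_m)$. By non-criticality, its limit has kernel exactly $\mathcal I_D(\theta)$, which has the same dimension. Its remaining eigenvalues therefore stay bounded away from zero.

The value of (6) at $\theta_m$ is $O_P(m^{-1/2})$, so the same is true at $\tilde\theta$. Hence $\rho(\tilde\theta)=O_P(1)$, and

$$\|\Pi(\tilde\theta)-\Pi(\theta_m)\|_F=\sqrt2\,\|(I-\Pi(\theta_m))\Pi(\tilde\theta)\|_F=O_P(m^{-1/2}).$$

The sublevel sets of $\rho$ are compact in $U$. Since $\Pi$ is continuous and injective, $\tilde\theta\to\theta$ in probability. By regularity, $\Pi$ is bi-Lipschitz near $\theta$. Thus $\tilde\eta-\eta_m=O_P(m^{-1/2})$.

### A.3.4 The correction step

Near $\eta$, the entries of $g$ and of its first two $\eta$-derivatives are polynomials in $y$ of degree at most $d+D$. Their coefficients are at most $(Cd)^{Cd}$, and their number is polynomial in $d$. The means of the $y_i$ are bounded. Hence every fixed moment of the suprema of these entries over a neighbourhood of $\eta$ is at most $e^{Cd\log d}=m^{o(1)}$.

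Chebyshev's inequality and the mean value theorem now show that $\hat W-W_m$ and $\hat B-B_m$ are $O_P(m^{-1/2+o(1)})$. Here we use $E\,\overline{gg^T}=W_m$ and $-E\,\overline{\partial_\eta g}=B_m$ at $\eta_m$. The first identity follows from (9). The second follows from (16) and $\partial_tH_t=-\frac12\Delta H_t$.

The regularized inverses have norm at most $d$, so $\hat K-K_m$ has the same order. Each $g(y_i;\eta_m)$ has mean zero, whatever its camera, so $\bar g(\eta_m)$ also has this order. Taylor's formula gives

$$\bar g(\tilde\eta)=\bar g(\eta_m)-\hat B(\tilde\eta-\eta_m)+O_P(m^{-1+o(1)}).$$

By Lemma 4, $\hat K^T\hat B\to J$ in probability. Substitution in (7) yields

$$\sqrt m\,(\hat\eta_m-\eta_m)=(\hat K^T\hat B)^{-1}\frac1{\sqrt m}\sum_{i=1}^mK_m^Tg(y_i;\eta_m)+o_P(1).$$

The summands are independent and centred, with fourth moments at most $m^{o(1)}$. Their average covariance is $K_m^TW_mK_m\to J$. Lyapunov's theorem proves (4).

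### A.3.5 The lower bound

Suppose first that $\operatorname{supp}G$ contains a ball. Draw the cameras independently from $(1+s^Ta)\,dG$, where $a$ is a finite vector of bounded functions with $G$-mean zero and $s$ is small. The joint model for $(c,y)$ is differentiable in quadratic mean in $(\eta,s)$, and hence so is the model for $y$ alone.

At $s=0$, let $S$ be the score for $\eta$. The scores for $s$ are the entries of $E[a(c)\mid y]$. Let $\mathcal T$ be the closed span of the constants and of all such nuisance scores. We claim that

$$\mathcal T^\perp=\text{closure of }\{H_tf:f\in\mathcal I(\theta)\}. \tag{18}$$

A function $\psi$ lies in $\mathcal T^\perp$ exactly when $E[\psi(y)\mid c]=0$ almost surely. Each $H_tf$ has this property. Conversely, let $\psi$ have it, and let $F$ be its Gaussian smoothing. By continuity, $F(\mu(\theta,c))=0$ on $\operatorname{supp}G$. Lemma 2, Corollary 1 and the isometry (9) then give (18).

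Under $\eta'=(\theta',t')$, the mean of $H_tf$ is $\int(e^{(t'-t)\Delta/2}f)(\mu(\theta',c))\,dG$. Differentiating at $\eta$ gives $E[S\,H_tf]=L(f)$. By (3), (9) and (18), the projection of $S$ onto $\mathcal T^\perp$ therefore has covariance $J$.

Choose nested finite vectors $a$ whose scores are linearly independent and, together with the constants, have dense union of spans in $\mathcal T$. The Fisher matrices of these submodels are nonsingular. By the Schur complement formula, the $\theta$-blocks of their inverses converge to $\Sigma$.

The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) applies to each submodel. It bounds the limiting worst risk over finite sets of alternatives at distance $O(m^{-1/2})$, as these sets grow, from below by the Gaussian risk with the corresponding covariance. Under each such alternative, the empirical camera distribution lies within $\varepsilon$ of $G$ with probability tending to one. Condition on the cameras. Since $\ell$ is bounded, the risk under the alternative is at most the supremum in (5) plus $o(1)$. This proves (5) when the support contains a ball.

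For general $G$, apply this argument to $G^b=(1-b)G+bG'$, where $G'$ is uniform on a ball in $\mathcal C$ and $0<b<\varepsilon/2$. By Lemma 4, $J(\eta,G^b)\to J$ as $b\downarrow0$, and (5) follows.

Finally, suppose that the upper limit for $\hat\theta_m$ exceeded the right side of (5). We could then choose $m_j\to\infty$ and members of $\mathcal M_{m_j}(1/j)$ whose risks exceed it by a fixed amount. This contradicts (4), whose proof applies along any subsequence. □

## A.4 Dependence on the noise level: proof of Result 2

We use the identity $h^T\Sigma^{-1}h=\min_\tau v^TJv$, where $v=(h,\tau)$.

### A.4.1 Comparison with the KCR bound

Take $v=(h,0)$ with $h\ne0$. Let $F\ne0$ represent the functional $v^TL$ in the closure of $\mathcal I(\theta)$. By (9), $F$ is a locally uniform limit of constraints, so its gradient lies in the range of $P_c$. Therefore

$$v^TJv=\|F\|^2=\int\nabla F\cdot P_c\partial_h\mu\,dG\le\bigl(h^T\Gamma h/t\bigr)^{1/2}\|F\|.$$

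This gives $\Sigma^{-1}\preceq\Gamma/t$, and in particular $\Gamma$ is invertible. Equality in the direction $h$ requires all terms of $\|F\|^2$ with $|\alpha|\ge2$ to vanish. Then $F$ is a nonzero constraint of degree one. This proves the strict inequality when $\mathcal I_1(\theta)=\{0\}$.

For the limit, let $f$ be a constraint. Adding a multiple of $p_0^2$ makes $\int\Delta f\,dG=0$ without changing $\nabla f$ on $V_\theta$. Using $f/t$ in (3) then gives a bound independent of $\tau$:

$$\liminf_{t\to0}\ t\,h^T\Sigma^{-1}h\ \ge\ h^T\Gamma h-\int|\nabla f-P_c\partial_h\mu|^2\,dG.$$

It remains to make the last integral small. By (16), $P_c\partial_h\mu$ depends on $c$ only through the image $\mu(\theta,c)$. Consider the square-integrable fields $u(\mu)$ with values in the range of $P_c$. Suppose $u$ is orthogonal to $\nabla(qp)=q\nabla p$ for all polynomials $q$ and all $p\in\mathcal I_D(\theta)$. The Weierstrass theorem gives $u\cdot\nabla p=0$ almost everywhere, so $u=0$. Gradients of constraints are thus dense among these fields, and (a) follows.

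### A.4.2 Large noise

Let $t\ge1$, and show the dependence of the norm on $t$ by a subscript. On $\mathcal I_{d_*}(\theta)$ we have $\|f\|_t^2\le t^{d_*}\|f\|_1^2$. Restricting (3) to this space, the definition of $d_*$ gives $v^TJv\ge\kappa t^{-d_*}|h|^2$. Hence $\|\Sigma\|\le Ct^{d_*}$.

Conversely, choose $v=(h,\tau)$ with $h\ne0$ such that $v^TL$ vanishes on $\mathcal I_{d_*-1}(\theta)$. Let $f$ be a constraint with $\|f\|_t=1$. By (2), some $z_0\in\mu(\theta,\operatorname{supp}G)$ satisfies

$$\sum_{|\alpha|\ge d_*}\frac{(\partial^\alpha f(z_0))^2}{\alpha!}\le t^{-d_*}.$$

Write $f=p+u$, where $p$ is the Taylor polynomial of degree $d_*-1$ at $z_0$. By Cauchy–Schwarz, $u$ and its first two derivatives are $O(t^{-d_*/2})$ on the compact set $\mu(\theta,\operatorname{supp}G)$, uniformly in $f$.

On that set $p=-u$. By non-criticality, the supremum over that set is a norm on the polynomials of degree below $d_*$ modulo $\mathcal I_{d_*-1}(\theta)$. So $p$ is within $O(t^{-d_*/2})$ of $\mathcal I_{d_*-1}(\theta)$. Thus $|v^TL(f)|\le Ct^{-d_*/2}$, and $h^T\Sigma^{-1}h\le Ct^{-d_*}$. This proves (b). □

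## A.5 Camera models: proof of Result 3

Write $z_j\in\mathbb R^2$ for the image of the $j$th point, and put $x_j=(z_j,1)$. Let $\pi(a,b,s)=(a/s,b/s)$. A perspective camera is admissible when all depths are nonzero.

### A.5.1 Affine cameras

Describe each point $j\ge5$ by its barycentric coordinates $b_{j1},\dots,b_{j4}$ relative to the first four points. The ideal is generated by the $2(n-4)$ linear forms given by the two coordinates of $z_j-\sum_ib_{ji}z_i$. It determines the $b_{ji}$, and we may take $D=1$. Hence $d_*\le2$. Degree one imposes only $2(n-4)$ conditions on the $3(n-4)$ entries of $h$, so $d_*=2$.

### A.5.2 Projective cameras

Here $z_j=\pi(PX_j)$ with $P\in\mathbb R^{3\times4}$. Normalize $X_1,\dots,X_4$ to the standard basis and $X_5$ to their sum. Give every later point last coordinate $1$. The six-point constraints of this model are classical (Carlsson and Weinshall 1998), but we argue directly.

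We use the *view from $X_1$*. Let $P_0X_1=0$, with the other depths nonzero, and let $a^TX_1=1$. For any $z_1$, the camera $P_0+\varepsilon x_1a^T$ sends $X_1$ to $z_1$. Letting $\varepsilon\to0$ shows that

$$\bigl(z_1,\pi(P_0X_2),\dots,\pi(P_0X_n)\bigr)\in V_X\qquad\text{for every }z_1. \tag{19}$$

*Identifiability.* Suppose $V_X=V_{X'}$, and take $P_0$ of rank three. The existence of a nonzero $P$ with $x_j\times PX'_j=0$ for all $j$ is a closed algebraic condition on the image. It holds for the images of $X'$, and hence for all the images (19).

Consider the matrices $P$ satisfying these equations for $j\ge2$. They form a space of dimension at most two. Indeed, the equations for $j=2,\dots,5$ leave four scalars free. The equation for $j=6$ imposes two independent conditions on them, because $x_2,\dots,x_5$ span $\mathbb R^3$ and $X'_6$ has no zero coordinate in the basis $X'_2,\dots,X'_5$.

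The vectors $PX'_1$ therefore lie in a plane. Choosing $x_1$ outside it, we obtain a nonzero solution $P$ with $PX'_1=0$. The equations for $j=2,\dots,5$ then force $P$ to be a multiple of $P_0$. So $X'_j$ and $X_j$ agree in their last three coordinates. The view from $X_2$ gives the first coordinate, and $X'=X$.

*Degree.* Consider vectors $X_j\in\mathbb R^s$, any $s$ of which are independent, imaged by all linear maps to $\mathbb R^3$. We show by induction that a nonzero constraint has degree at least $s$. This is clear for $s=1$.

For $s\ge2$, a nonzero constraint $f$ involves some point, say $z_1$. Regard $f$ as a polynomial in $z_1$. By (19), each of its coefficients is a constraint for the remaining vectors modulo $X_1$. Some nonconstant monomial has a nonzero coefficient, which has degree at least $s-1$ by induction. Hence $\deg f\ge s$.

Taking $s=4$ gives $\mathcal I_3(\theta)=\{0\}$. So $d_*\ge4$, and the inequality in Result 2(a) is strict.

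### A.5.3 Calibrated cameras

Here $z_j=\pi(R(X_j-a))$, where $a$ is the camera centre and the rotation $R$ is a rational function of a nonzero quaternion. Normalize $X_1=0$ and $X_2=(1,0,0)$. Put $X_3$ in the upper half of the $xy$-plane and $X_4$ above that plane. A reflected scene gives the same images with the depths reversed.

Choose $R$ so that the vectors $R(X_j-X_1)$, $j\ge2$, have nonzero depth. Letting $a=X_1-\varepsilon R^Tx_1$ tend to $X_1$ shows that $V_X$ contains every image with $z_1$ arbitrary and $x_j$ parallel to $R(X_j-X_1)$ for $j\ge2$. The same holds for the view from any other point. So a linear constraint can involve no $z_j$, and $\mathcal I_1(\theta)=\{0\}$.

Suppose $V_X=V_{X'}$. Write $Q(u)=u^Tu$ for $u\in\mathbb C^3$. Every image of $X'$ admits a nonzero solution $(\lambda,s)\in\mathbb C^{n+1}$ of the homogeneous equations

$$Q(\lambda_ix_i-\lambda_jx_j)=s^2|X'_i-X'_j|^2,\qquad i<j. \tag{20}$$

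By projective elimination, solvability is a closed algebraic condition on the image. So (20) is solvable for the views from $X_1$ described above. In those views any three of $x_2,\dots,x_n$ are independent.

Consider the equations for three indices $\ge2$, with $s=0$. The differences of the three points $\lambda_jx_j$ span a totally isotropic subspace of $\mathbb C^3$, which has dimension at most one. The three points are thus collinear, so one of the $\lambda_j$ is zero. Since $Q(x_j)>0$, the other two are zero as well.

This has two consequences. First, every nonzero solution of (20) has $s\ne0$, and we take $s=1$. Second, the equations for the indices $2,3,4$ define a projective variety that misses the hyperplane $s=0$, so they have finitely many solutions.

For each of these solutions, the triangle $\lambda_2x_2,\lambda_3x_3,\lambda_4x_4$ has the nonsingular Gram matrix of the triangle $X'_2X'_3X'_4$. The three remaining distances then leave at most two choices for $\lambda_1x_1$. So $\lambda_1x_1$ lies in a finite set that does not depend on $x_1$. Choose $x_1$ parallel to no nonzero member of this set. Then $\lambda_1=0$, and (20) gives

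$$\lambda_i\lambda_j\,x_i^Tx_j=(X'_i-X'_1)^T(X'_j-X'_1),\qquad i,j\ge2.$$

Corresponding angles at $X_1$ and $X'_1$ therefore have equal squared cosines, and hence equal sines. The same argument applies at every point. By the law of sines, all corresponding triangles are similar, and triangles sharing an edge have the same ratio. The normalization now gives $X'=X$. □
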